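# WHEN TIES ARE ONLY APPROXIMATE: PREFERENCE CYCLES DETERMINE THE COST OF SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic simulator, such as a language model that answers with a price range, may report several quantities that the user does not wish to merge into one score. We study how many queries are needed to select an unbeaten alternative among $K$, for an arbitrary preference relation on mean vectors and without gap assumptions. The answer depends on one geometric quantity, the **cycle energy** $\mathcal E_K$. This is the least total squared displacement that joins at most $K$ strict improvements into a loop. In fixed dimension, the minimax cost is $K/\mathcal E_K$, up to logarithmic factors and a doubling of $K$. On a bounded parameter set, a budget linear in $K$ suffices if and only if $\inf_K\mathcal E_K>0$. For $d$ lexicographic objectives with tolerance $\epsilon$ and lower-priority range $R$, we obtain the exact order $K\epsilon^{-2}\min\{K,\lceil R/\epsilon\rceil^{d-1}\}\log(1/\delta)$ at error level $\delta$. In particular, selecting intervals by midpoint and then radius has quadratic cost in $K$ when neither the gaps nor the mean radii are restricted.

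## 1 INTRODUCTION

When a large language model (LLM) is used to screen product designs, its answers are often intervals. Anonymous (2027) proposes to rank the designs by expected midpoint and to break ties by expected radius. That paper proves that a budget linear in the number of alternatives suffices, provided that a fixed number of top midpoints tie exactly and the other relevant differences exceed fixed gaps. Its own case study, however, has to treat nearby midpoints as tied. This raises a basic question for large-scale ranking and selection (R&S). Once gap assumptions are removed, which preferences can still be served with a linear budget, and what do the others cost?

For a scalar objective, removing the gap is harmless. An alternative within $\epsilon$ of the best can be found with $O(K/\epsilon^2)$ queries, because small errors in successive comparisons add up to a small loss (Even-Dar et al., 2006).

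A lexicographic preference behaves differently. Consider a ladder of intervals, each clearly narrower than its predecessor but with a slightly lower midpoint. If the midpoint differences go undetected, every rung appears to improve on the previous one. Yet the first rung beats the last, because the differences accumulate. This is the cycle described by Tversky (1969).

We show that such cycles account for the cost of selection under every preference relation. Take a sequence of strict improvements, join the end of each to the start of the next so that they form a loop, and add up the squared lengths of the joins. We call this sum the energy of the cycle. A cycle of low energy makes selection expensive. Conversely, if all cycles have high energy, an inexpensive procedure exists.

The converse is proved with **R**andom-**C**ut **S**election (RCS). It repeatedly restricts the candidates to a region that is closed under improvement, and it places the boundary of that region at random. Only alternatives near the boundary need precise estimates, and there are few of them on average. G-RCS handles a **G**eneral preference. L-RCS is an explicit version for the **L**exicographic one.

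The paper makes three contributions.

- We give nonasymptotic lower and upper bounds for every preference relation in terms of its cycle energy (Theorems 1 and 2). Transitivity, convexity and continuity are not required. An example shows that a logarithmic factor between the bounds is unavoidable.
- We characterize the preferences on bounded sets that admit sample-optimal selection. The same condition characterizes consistency (Theorem 3).
- We determine the minimax cost of gap-free lexicographic selection, without logarithmic slack, for any fixed number of objectives (Theorem 4).

## 2 RELATED WORK

**Best-arm identification and large-scale R&S.** Scalar $\epsilon$-optimal selection has complexity $\Theta(K\epsilon^{-2}\log(1/\delta))$ (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). Linear growth in $K$ is the central goal of large-scale R&S, where it is attained by knockout and greedy procedures (Zhong & Hong, 2022; Li et al., 2025). Anonymous (2027) extends this goal to interval responses under fixed gaps. Degenne & Koolen (2019) treat general problems with several correct answers, with the instance fixed and $\delta\to0$. Our bounds hold uniformly over instances and already at constant $\delta$, which is the regime that decides sample optimality.

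**Selection with several criteria.** Auer et al. (2016) identify Pareto sets, and Ararat & Tekin (2023) treat orders given by polyhedral cones. Hüyük & Tekin (2019) study regret in lexicographic bandits. The lexicographic identification bounds of Xue et al. (2026a) depend on gaps and require either the numbers of tied arms or a trade-off parameter. Closest in generality, Xue et al. (2026b) identify all maximal arms under a given preference. They assume that small perturbations leave the answer unchanged, and they obtain optimality as $\delta\to0$. Our notion of approximate lexicographic optimality is the additive one that Hartman et al. (2023), following Henzinger et al. (2022), apply to sorted utilities. Those papers use optimization oracles rather than samples. Quadratic lower bounds are also known for duels under weak transitivity (Falahatgar et al., 2018), but there each pair has its own unknown parameter.

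**Techniques.** Cycles with small jumps are a version of chain recurrence (Conley, 1978). Our knockout subroutine adapts the tournaments of Falahatgar et al. (2017) and Zhong & Hong (2022). Random thresholds, and the savings from testing them sequentially, come from replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024). We also use random pivots (Hoare, 1961) and balls of random radius in directed graphs (Bernstein et al., 2022). To our knowledge, the characterization by cycle energy and the lexicographic rate are new.

## 3 PROBLEM FORMULATION

There are $K\ge2$ alternatives. A query to alternative $k$ returns a vector in $\mathbb R^d$ with unknown mean $\mu_k$. Norms are Euclidean. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

**Assumption 1 (Preference).** All means lie in a known set $\Theta\subseteq\mathbb R^d$, which carries a known, nonempty, irreflexive relation $\succ$.

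We read $y\succ x$ as "$y$ beats $x$ by a margin that matters." Alternative $k$ is *good* if no $j$ satisfies $\mu_j\succ\mu_k$. For example, the relation $y>x+\epsilon$ on $\mathbb R$ gives ordinary $\epsilon$-optimal selection.

**Assumption 2 (Responses).** Responses are independent across queries and identically distributed within each alternative. Every centered coordinate is sub-Gaussian with a known parameter $\sigma>0$.

The coordinates of one response may be dependent. An *instance* is any collection of $K$ response laws satisfying both assumptions. We write PGS for the probability of selecting a good alternative.

**Definition 1 (Sample complexity).** A policy is *$\delta$-correct* if, on every instance, it stops almost surely and has $\mathrm{PGS}\ge1-\delta$. Let $N(K,\delta)$ be the infimum, over such policies, of the worst-case expected number of queries. Set $N(K,\delta)=\infty$ if there is no such policy.

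**Definition 2 (Sample optimality and consistency).** For given policies, let $\mathrm{PGS}_K$ be the infimum of PGS over instances of size $K$. A preference admits *sample-optimal* selection if, for some finite $c$, policies using at most $cK$ queries attain $\liminf_K\mathrm{PGS}_K>0$. It admits *consistent* selection if this limit can be brought arbitrarily close to one with finite $c$.

These are worst-case, gap-free versions of the notions in Li et al. (2025) and Anonymous (2027).

**Definition 3 (Cycle energy).** A *cycle* of length $m\ge1$ consists of pairs $(x_j,y_j)$ with $y_j\succ x_j$ for $j=1,\dots,m$. Its *energy* is

$$\sum_{j=1}^m\|y_j-x_{j+1}\|^2,\qquad x_{m+1}:=x_1 .$$

Let $\mathcal E_n$ be the infimum of the energies of cycles of length at most $n$, and let $\mathcal E_\infty:=\inf_n\mathcal E_n$.

For the scalar relation $y>x+\epsilon$, the joins of a cycle of length $m$ sum to more than $m\epsilon$. Hence $\mathcal E_n=\epsilon^2$ for all $n$.

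## 4 A LOWER BOUND FROM PREFERENCE CYCLES

Given a cycle, we place a group of alternatives at each $x_j$ and hide an alternative with mean $y_j$ in the next group. Every alternative at $x_j$ is then beaten. If the group sizes are proportional to the squared joins, the hidden alternatives are equally hard to find in all groups.

**Theorem 1 (Lower bound for every preference).** *Suppose Assumptions 1 and 2 hold.*

*(a) For $1\le n\le K$ and $\delta<1/16$, with the convention $1/0=\infty$,*

$$N(K,\delta)\ \ge\ \frac{\sigma^2(K-n+1)}{\mathcal E_n}\log\frac1{16\delta}.$$

*(b) Any policies using at most $cK$ queries satisfy*

$$\limsup_{K\to\infty}\mathrm{PGS}_K\ \le\ 1-\exp\Big(-\frac{c\,\mathcal E_\infty}{2\sigma^2}\Big).$$

The proof is in Appendix A.

## 5 GENERAL-PREFERENCE RCS

Both algorithms use two subroutines. The first, $\mathrm{Est}(k,\eta,\beta)$, averages $\lceil8d\sigma^2\eta^{-2}\log(2d/\beta)\rceil$ fresh responses of alternative $k$. It then rounds the average to a countable grid with error at most $\eta/2$. With probability at least $1-\beta$ the result is *accurate*, meaning that it lies within $\eta$ of $\mu_k$. The rounding makes all later decisions measurable, whatever the relation $\succ$.

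The second subroutine is a tournament with a constraint.

**Lemma 1 (Constrained knockout).** *Let $A$ be a set of alternatives, let $s,v:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $\eta>0$ and $\beta\le1/2$. There is a procedure $\mathrm{KO}(A,s,v,\eta,\beta)$ that uses at most $C_d|A|(1+\sigma^2\eta^{-2}\log(1/\beta))$ queries and returns either some $q\in A$ or nothing. With probability at least $1-\beta$:*

*(a) any returned $q$ has $s(\mu_q)\ge0$;*

*(b) if some $k\in A$ has $s(\mu_k)\ge\eta$, then a $q$ is returned, and $v(\mu_q)\ge v(\mu_k)-\eta$ for every such $k$.*

Suppose that $\Delta:=\sqrt{\mathcal E_K}>0$. Let $M$ be the smaller of $K$ and the least number of sets of diameter at most $\Delta/2$ that cover $\Theta$. Put

$$\rho:=\frac{\Delta}{8\sqrt M},\qquad \eta_\ell:=\frac{2^{-\ell}\Delta}{24},\qquad L:=\Big\lceil\log_2\frac{4\sqrt M}{3}\Big\rceil,$$

$$T:=\Big\lceil4\log\frac{2M^2}{\delta}\Big\rceil,\qquad \beta:=\frac{\delta}{T^2L(33M)^{d+1}} .$$

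Then $L\ge1$ and $\eta_L\le\rho/4$.

The algorithm first fixes a working set $U\subseteq\Theta$. For $x,y\in\mathbb R^d$, write $y\rhd x$ if there are $x',y'\in U$ with $y'\succ x'$, $\|x-x'\|\le\rho$ and $\|y-y'\|\le\rho$. The energy needed to climb from $b$ to $z$ is

$$D(b,z):=\inf\Big\{\|b-x_1\|^2+\sum_{j<m}\|y_j-x_{j+1}\|^2:\ m\ge1,\ y_j\rhd x_j\text{ for all }j,\ y_m=z\Big\},\tag{1}$$

with $\inf\emptyset=\infty$.

A *cut* is a pair $(b,\theta)$. To *test* alternative $k$ against it, run through $\ell=1,\dots,L$ and compute

$$m_\ell:=\inf\{D(b,w):\ \|w-\mathrm{Est}(k,\eta_\ell,\beta)\|\le\eta_\ell\}.$$

If $m_\ell\ge\theta$, stop and reject. Otherwise, if $m_\ell+4\eta_\ell^2<\theta$ or $\ell=L$, stop and accept.

When $\theta$ is random, the test continues past level $\ell$ with probability $O(\eta_\ell^2/\Delta^2)$. The next level costs order $\eta_\ell^{-2}$ queries, so each level costs order $1/\mathcal E_K$ on average.

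**Algorithm 1: General-Preference RCS (G-RCS)**

1. If $M<K$, set $U=\Theta$. If $M=K$, compute $\mathrm{Est}(k,\eta_0,\beta)$ for every $k$, and let $U$ consist of the points of $\Theta$ within $\eta_0$ of one of these estimates. Set $S=\{1,\dots,K\}$ and $p=1$.
2. *Cut.* While $|S|>K/M^2$, for at most $T$ rounds:
   - draw a pivot $p$ uniformly from $S$, and set $b=\mathrm{Est}(p,\eta_0,\beta)$;
   - draw $\theta$ uniformly from $(\eta_0^2,2\eta_0^2)$;
   - test every member of $S$ against $(b,\theta)$, and delete those that are rejected.
3. If $S=\emptyset$ or $|S|>K/M^2$, return $p$.
4. *Climb.* Repeat at most $M+1$ times:
   - set $z=\mathrm{Est}(p,\rho/4,\beta)$;
   - set $Y=\{y\in U: y\succ x\text{ for some }x\in U\text{ with }\|x-z\|\le\rho/4\}$;
   - run $\mathrm{KO}(S,s,0,\rho/4,\beta)$ with $s(\cdot)=\rho/2-\min\{\mathrm{dist}(\cdot,Y),\rho\}$;
   - if nothing is returned, return $p$; otherwise replace $p$ by the returned alternative.
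5. Return $p$.

**Theorem 2 (Sample complexity of G-RCS).** *Suppose Assumptions 1 and 2 hold, $\mathcal E_K>0$ and $\delta\le1/2$. Then Algorithm 1 is $\delta$-correct, and its expected number of queries on every instance is at most*

$$C_d\,K\Big(1+\frac{\sigma^2}{\mathcal E_K}\,\log(2M)\,\log\frac M\delta\Big).$$

Together, Theorems 1 and 2 give, for every preference and every $\delta<1/16$,

$$\frac{\sigma^2K}{2\,\mathcal E_{\lceil K/2\rceil}}\log\frac1{16\delta}\ \le\ N(K,\delta)\ \le\ C_dK+C_d\frac{\sigma^2K}{\mathcal E_K}\log(2M)\log\frac M\delta .\tag{2}$$

We always have $M\le K$. When $\Theta$ is bounded and $\mathcal E_\infty>0$, the number $M$ is bounded independently of $K$. This yields an exact criterion.

**Theorem 3 (Sample optimality and consistency).** *Suppose Assumptions 1 and 2 hold and $\Theta$ is bounded. The following are equivalent:*

*(i) the preference admits sample-optimal selection;*

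*(ii) the preference admits consistent selection;*

*(iii) $\mathcal E_\infty>0$.*

The factor $\log(2M)$ in Theorem 2 cannot be removed in general.

**Proposition 1 (One logarithm is necessary).** *For every $K\ge2$, there is a preference on a subset of $\mathbb R$ with $\mathcal E_K=\mathcal E_\infty=1$ and $M=K$ such that, for all $\delta\le K^{-12}$,*

$$N(K,\delta)\ge\tfrac14\sigma^2K\log K\,\log(1/\delta).$$

We do not know whether $\log(M/\delta)$ can be replaced by $\log(1/\delta)$. Theorem 2 also concerns queries only: for an arbitrary relation, we make no claim about the time needed to evaluate equation 1. Appendix A proves Proposition 1, and Appendix B proves the other results of this section.

## 6 LEXICOGRAPHIC RCS

Let $d\ge2$ and $\Theta=\mathbb R\times J^{d-1}$, where $J$ is a closed interval of length $R\in(0,\infty]$. For $\epsilon>0$, define

$$y\succ x\iff\text{for some }i:\quad y_i>x_i+\epsilon\ \text{ and }\ y_j\ge x_j\text{ for all }j<i.\tag{3}$$

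An alternative is thus beaten if another improves one objective by more than $\epsilon$ without losing anything of higher priority. The exact lexicographic optimum is always good. Put

$$W:=\lceil R/\epsilon\rceil^{d-1},$$

with $W=\infty$ when $R=\infty$.

For this preference the cuts can be coordinate thresholds. In this section and Appendix C, the parameters are

$$a:=\epsilon/8,\qquad L:=\big\lceil\log_2\big(8d\min\{dK,16^{d-1}W\}\big)\big\rceil,\qquad \eta_\ell:=2^{-\ell}a,\qquad w:=\eta_L .$$

The subroutine $\mathrm{Search}(s,i,\beta)$ approximately maximizes objective $i$ subject to $s\ge0$. It starts with $A_0=\{1,\dots,K\}$. For $\ell=0,\dots,L$, with $\beta_\ell:=2^{\ell-L-3}\beta$, it performs two steps.

- Run $\mathrm{KO}(A_\ell,s,z\mapsto z_i,\eta_\ell,\beta_\ell)$. If some $q$ is returned, record $(q,V)$, where $V$ is coordinate $i$ of $\mathrm{Est}(q,a,\beta_\ell)$.
- Set $A_{\ell+1}=\{k\in A_\ell:\ |s(\mathrm{Est}(k,\eta_\ell,\beta_\ell))|\le2\eta_\ell\}$.

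It returns the recorded pair with the largest $V$. If no pair was recorded, it returns $V=-\infty$.

**Algorithm 2: Lexicographic RCS (L-RCS)**

For attempts $t=1,2,\dots$, set $\beta=2^{-t}\delta/(2d)$ and proceed as follows.

1. For $i=1,\dots,d$:
   - set $s_i(z)=\min\{\epsilon,\ z_1-\theta_1,\dots,z_{i-1}-\theta_{i-1}\}$;
   - compute $(q_i,V_i)=\mathrm{Search}(s_i,i,\beta)$;
   - let $V_i^+$ be the value returned by $\mathrm{Search}(s_i+w,i,\beta)$;
   - if $V_i=-\infty$ or $V_i^+>V_i+4a$, abandon this attempt;
   - otherwise draw $\theta_i$ uniformly from $[V_i-2a,V_i-a]$.
2. Return $q_d$.

The second search checks that relaxing the earlier thresholds slightly would not reveal a much better value of objective $i$.

**Theorem 4 (Minimax cost of lexicographic selection).** *Under Assumption 2, for the preference in equation 3 and $\delta<1/16$,*

$$\frac{\sigma^2K\min\{K,W\}}{4\epsilon^2}\log\frac1{16\delta}\ \le\ N(K,\delta)\ \le\ C_dK+C_d\frac{\sigma^2K\min\{K,W\}}{\epsilon^2}\log\frac1\delta .$$

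*Algorithm 2 attains the upper bound. If $R<\infty$, consistent selection is possible. If $R=\infty$, then $\mathrm{PGS}_K\to0$ under every linear budget.*

For fixed $d$, $\epsilon\le\sigma$ and $\delta\le1/32$, the two bounds have the same order. Appendix C contains the proof.

## 7 CASE STUDY: INTERVAL-VALUED RESPONSES

Let the two objectives be the midpoint and the negative radius, and suppose $\epsilon\le\sigma$. A selection is good exactly when it meets two requirements.

- **Level.** Its expected midpoint is within $\epsilon$ of the largest one.
- **Efficiency.** No alternative has at least the same expected midpoint and an expected radius smaller by more than $\epsilon$.

Either requirement alone is met by one knockout tournament, at cost $O(\sigma^2K\epsilon^{-2}\log(1/\delta))$. By Theorem 4, meeting both multiplies this cost by $\min\{K,\lceil R/\epsilon\rceil\}$. The lower-bound construction perturbs only midpoints, so it applies to actual intervals with Gaussian midpoints and deterministic radii. It does not contradict Anonymous (2027), whose midpoint gap stays fixed as $K$ grows.

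**Weighted scores.** Suppose that weights $\omega$ are scaled so that, on every instance, all alternatives whose score $\omega\cdot\mu_k$ is within 1 of the best are good. Then $\omega\cdot(y-x)>1$ whenever $y\succ x$. Summing this inequality around the cycle in Lemma 6 gives $\omega_1\ge W/\epsilon$. In particular, no such weights exist if $R=\infty$. If $R<\infty$, the relation $\omega\cdot(y-x)>1$ has $\mathcal E_1\le\omega_1^{-2}$. By Theorem 1, optimizing the score to this accuracy takes at least $\sigma^2KW^2\epsilon^{-2}\log(1/(16\delta))$ queries. This exceeds the cost of L-RCS by a factor of order at least $W$.

**Tolerance bands.** A weaker goal remains linear. One knockout and one estimate give a number $V\in[m^*-\epsilon/2,m^*+\epsilon/4]$, where $m^*$ is the largest expected midpoint. Run a second knockout with $s(z)=z_1-V+3\epsilon/2$, $v(z)=z_2$ and $\eta=\epsilon/4$. Its output has midpoint at least $m^*-2\epsilon$. Its radius exceeds by at most $\epsilon/4$ the smallest radius among alternatives with midpoint at least $m^*-\epsilon$. However, another alternative may have both a higher midpoint and a far smaller radius. The additional factor in Theorem 4 is the price of excluding that outcome.

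## A PROOFS FOR THE LOWER BOUNDS

We use Lemma 1 of Kaufmann et al. (2016). Let two instances have mutually absolutely continuous response laws $\nu_k$ and $\nu_k'$, and let a policy stop almost surely after $N_k$ queries to each alternative $k$. Then every event $A$ determined at the stopping time satisfies

$$\sum_k\mathbb E_\nu[N_k]\,\mathrm{KL}(\nu_k,\nu_k')\ \ge\ \mathrm{kl}\big(P_\nu(A),P_{\nu'}(A)\big).\tag{4}$$

Here $\mathrm{kl}$ is binary relative entropy. It is jointly convex and satisfies $\mathrm{kl}(u,q)\ge u\log(1/q)-H(u)$, where $H\le\log2$ is binary entropy.

**Lemma 2 (Hidden improvements).** *Fix a cycle of length $m$ and energy $\mathcal E>0$, an integer $g\ge1$ with $mg\le K$, and $\pi\in(0,1]$. Suppose that, on every instance, a policy has error probability at most $\delta$ and makes at most $B$ queries in expectation. Then, for some $u\in[0,1]$ with $u\ge\pi\min\{1-\pi/g,\,1-1/K\}$,*

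$$u\log\frac1\delta-H(u)\ \le\ \frac{\pi\,\mathcal E B}{2\sigma^2(K-mg+1)}.$$

*Proof.* Read indices modulo $m$. Put $e_j:=\|y_{j-1}-x_j\|^2$ and $K':=K-mg+1$. The integers $g-1+\max\{1,\lceil K'e_j/\mathcal E\rceil\}$ have sum strictly below $m(g-1)+K'+m=K+1$. We can therefore partition the alternatives into groups with

$$|G_j|\ge\max\{g,\ K'e_j/\mathcal E\}.$$

Under the reference law $P_0$, members of $G_j$ have responses $\mathcal N(x_j,\sigma^2I)$.

Form a random set $Z$ as follows. Independently for each group, with probability $\pi$, include one uniformly chosen member. Under $P_Z$, the included member of $G_j$, if any, has mean $y_{j-1}$ instead of $x_j$.

Let $A_Z$ be the event that, for some $j$, the output lies in $G_j\setminus Z$ and $Z$ meets $G_{j+1}$. Under $P_Z$, such an output has mean $x_j$ and is beaten by an alternative with mean $y_j$. Hence $P_Z(A_Z)\le\delta$.

Set $u:=\mathbb E_ZP_0(A_Z)$. Under $P_0$ the output is independent of $Z$. Thus $u\ge\pi(1-\pi/g)$ if $m\ge2$, and $u=\pi(1-1/K)$ if $m=1$. Averaging equation 4 over $Z$ and using convexity gives

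$$u\log\frac1\delta-H(u)\le\sum_j\sum_{k\in G_j}\frac{\pi}{|G_j|}\,\mathbb E_0[N_k]\,\frac{e_j}{2\sigma^2}\le\frac{\pi\mathcal EB}{2\sigma^2K'}.\qquad\square$$

*Proof of Theorem 1.* If a cycle of length $m\le K$ has energy zero, an instance whose set of means is $\{x_1,\dots,x_m\}$ has no good alternative. Both claims are then immediate for that cycle, so consider cycles of energy $\mathcal E>0$.

For (a), take a cycle of length $m\le n$, and apply Lemma 2 with $g=1$ and $\pi=1/2$. Then $u\ge1/4$, so

$$\frac14\log\frac1{16\delta}\le\frac{\mathcal EB}{4\sigma^2(K-n+1)}.$$

Take the infimum over cycles.

For (b), fix any cycle. Apply Lemma 2 with $\pi=1$, $g=\lfloor\sqrt K\rfloor$, $B=cK$ and $\delta=1-\mathrm{PGS}_K$. As $K\to\infty$, we have $u\to1$, $H(u)\to0$ and $K'/K\to1$. Hence $\liminf_K(1-\mathrm{PGS}_K)\ge\exp(-c\mathcal E/(2\sigma^2))$. Let $\mathcal E$ approach $\mathcal E_\infty$. □

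*Proof of Proposition 1.* Let $\Theta=\{3j+\sqrt{r/K}:\ j,r\in\{0,\dots,K-1\}\}$. The only related pairs are

$$3j+\sqrt{r_{ij}/K}\ \succ\ 3i,\qquad i\ne j,\quad r_{ij}:=(j-i)\bmod K .$$

A join from $3j+\sqrt{r_{ij}/K}$ to a point $3j'$ with $j'\ne j$ has length at least 2. In a cycle without such joins, the numbers $r_{ij}$ sum to a positive multiple of $K$. Every cycle therefore has energy at least 1, and the cycle that goes from $i$ to $j$ and back attains 1. The points $3j$ show that $M=K$.

Under $P_0$, let alternative $j$ have law $\mathcal N(3j,\sigma^2)$. Fix a $\delta$-correct policy. For $i\ne j$, define

$$n_{ij}:=\frac{\sigma^2K\log(1/\delta)}{2r_{ij}},\qquad A_{ij}:=\{\text{the output is }i\text{ and }N_j\le n_{ij}\}.$$

Let $P_1$ raise the mean of alternative $j$ by $\sqrt{r_{ij}/K}$, so that $P_1(A_{ij})\le\delta$. The event $A_{ij}$ involves only the first $\lfloor n_{ij}\rfloor$ responses of $j$. Their likelihood ratio $dP_0/dP_1$ has second moment at most $\exp(n_{ij}r_{ij}/(K\sigma^2))=\delta^{-1/2}$ under $P_1$. By the Cauchy–Schwarz inequality, $P_0(A_{ij})\le\delta^{1/4}\le K^{-3}$.

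With $P_0$-probability at least $1/2$, no $A_{ij}$ occurs. In that case, if the output is $i$, the policy has used at least $\sum_{j\ne i}n_{ij}\ge\frac12\sigma^2K\log K\log(1/\delta)$ queries. □

## B PROOFS FOR GENERAL-PREFERENCE RCS

*Proof of Lemma 1.* If $A$ is empty, return nothing. Otherwise use a fixed knockout bracket that pairs the remaining alternatives in each round, with a bye if their number is odd. Round $r$ has at most $2^{1-r}|A|$ matches. Put

$$\xi_r:=\frac{\eta}{8r(r+1)},\qquad c_r:=2\sum_{i\le r}\xi_i\le\frac\eta4 .$$

In a match of round $r$, each contestant $k$ receives an estimate $z=\mathrm{Est}(k,\xi_r,2^{-r-2}\beta)$. It is *eligible* if $s(z)\ge\eta-c_{r-1}-\xi_r$. The eligible contestant with the larger $v(z)$ wins, and the winner is arbitrary if neither is eligible. The champion $q$ is returned if $s(\mathrm{Est}(q,\eta/4,\beta/2))\ge\eta/2$.

The query bound follows from $\sum_r2^{-r}r^5<\infty$. If the final estimate is accurate, (a) holds.

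For (b), let $k^*$ maximize $v(\mu_k)$ among the members of $A$ with $s(\mu_k)\ge\eta$. With probability at least $1-\beta$, the final estimate and all estimates on the bracket path from $k^*$ to the root are accurate. We claim that the survivor $q$ on this path after round $r$ satisfies

$$s(\mu_q)\ge\eta-c_r,\qquad v(\mu_q)\ge v(\mu_{k^*})-c_r .$$

By induction, the previous survivor is eligible. The winner is therefore eligible, and its estimated value of $v$ is at least that of the previous survivor. Each bound thus weakens by at most $2\xi_r$, which proves the claim. The champion has $s(\mu_q)\ge3\eta/4$ and passes the final check. □

Whatever the estimates in Step 1, the set $U$ is covered by $M\le K$ sets of diameter at most $\Delta/2$. This lets us control cycles of every length.

**Lemma 3 (Enlarged relation).** *Every cycle of $\rhd$ has energy at least $\Delta^2/16$. There are no points $z_1,\dots,z_{M+2}$ with $z_{j+1}\rhd z_j$ for all $j\le M+1$.*

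*Proof.* Take pairs $y_j\rhd x_j$ for $j=1,\dots,M+1$, with witnesses $y'_j\succ x'_j$ in $U$. By the pigeonhole principle, there are indices $i<i'$ with $\|x'_i-x'_{i'}\|\le\Delta/2$. The witnesses with indices $i,\dots,i'-1$ form a cycle of $\succ$ of length at most $M\le K$. Minkowski's inequality gives

$$\Delta\le\Big(\sum_{j=i}^{i'-1}\|y_j-x_{j+1}\|^2\Big)^{1/2}+2\rho\sqrt M+\frac\Delta2 .$$

Since $2\rho\sqrt M=\Delta/4$, the sum is at least $\Delta^2/16$. For the pairs $(x_j,y_j)=(z_j,z_{j+1})$ the sum would be zero, which proves the second claim.

A cycle of length $m>M$ contains this sum as part of its energy. For a cycle of length $m\le M$, repeat the pairs and their witnesses periodically, and use $(i,i')=(1,m+1)$. □

For a cut $(b,\theta)$, call $I:=\{z:D(b,z)<\theta\}$ its *core*. Call a point $x$ *anchored* if every $y\rhd x$ lies in $I$. Say that an alternative is *inside* the cut if its mean is within $\rho/2$ of an anchored point.

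Starting or extending a chain in equation 1 shows that

$$x\text{ is anchored if }\ \|b-x\|^2<\theta,\ \text{ or if }\ D(b,w)+\|w-x\|^2<\theta\text{ for some }w.\tag{5}$$

In particular, all points of the core are anchored. If $b$ is accurate, so is the mean of the pivot.

**Lemma 4 (One test).** *Suppose that all estimates used to test $k$ against $(b,\theta)$ are accurate.*

*(a) If $\mu_k\in I$, then $k$ is accepted.*

*(b) If $k$ is accepted, then $k$ is inside the cut, and $D(b,w)+\|w-\mu_k\|^2<3\eta_0^2$ for some $w$.*

*Proof.* In case (a), $m_\ell\le D(b,\mu_k)<\theta$ at every level, so the test never rejects.

For (b), let $k$ be accepted at level $\ell$. If $m_\ell+4\eta_\ell^2<\theta$, there is a point $w$ with $\|w-\mu_k\|\le2\eta_\ell$ and $D(b,w)+4\eta_\ell^2<\theta$. Then $\mu_k$ is anchored by equation 5. Otherwise $\ell=L$, and there is a point $w\in I$ with $\|w-\mu_k\|\le2\eta_L\le\rho/2$. In both cases $k$ is inside the cut, and

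$$D(b,w)+\|w-\mu_k\|^2<\theta+4\eta_1^2<3\eta_0^2 .\qquad\square$$

**Lemma 5 (Workload of the cuts).** *Step 2 ends with $|S|>K/M^2$ with probability at most $\delta/2$. Its expected number of queries is at most $C_dK(1+L\sigma^2\Delta^{-2}\log(1/\beta))$.*

*Proof.* Write $p\to k$ if there are $m\ge1$ pairs $y_j\rhd x_j$ such that

$$\|\mu_p-x_1\|^2+\sum_{j<m}\|y_j-x_{j+1}\|^2+\|y_m-\mu_k\|^2<\Delta^2/64 .$$

The relations $p\to k$ and $k\to p$ cannot both hold, even when $p=k$. Otherwise we could concatenate the two chains and apply $\|y-x\|^2\le2\|y-\mu\|^2+2\|\mu-x\|^2$ at both junctions. This would give a cycle of $\rhd$ with energy below $\Delta^2/16$, contrary to Lemma 3. Hence at most half of the ordered pairs in $S\times S$ satisfy $p\to k$.

Suppose that the pivot is $p$, that $k$ is accepted, and that $b$ and the test estimates of $k$ are accurate. Then $p\to k$, by Lemma 4(b), Minkowski's inequality and $(\sqrt3+1)\eta_0<\Delta/8$. Given the past, a round therefore retains an expected fraction of $S$ of at most

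$$\tfrac12+(L+1)\beta\le\tfrac34 .$$

Let $X_t$ be the size of $S$ after round $t$, with $X_0=K$ and $X_t=0$ if that round is not executed. Then $\mathbb EX_t\le(3/4)^tK$. Markov's inequality gives $\Pr(X_T>K/M^2)\le M^2(3/4)^T\le\delta/2$. The expected total number of tests is at most $4K$.

To bound the cost of one test, draw its potential estimates in advance. Condition on them, on the past and on $b$. The numbers $m_\ell$ are then fixed, while $\theta$ is still uniform. The test reaches level $\ell+1$ only if $\theta\in(m_\ell,m_\ell+4\eta_\ell^2]$, which has probability at most $4^{1-\ell}$. Its expected cost is thus at most

$$\sum_{\ell=1}^L4^{2-\ell}\,C_d\Big(1+\frac{4^\ell\sigma^2}{\Delta^2}\log\frac1\beta\Big)\le C_d\Big(1+\frac{L\sigma^2}{\Delta^2}\log\frac1\beta\Big).$$

The estimate $b$ costs no more than the first level of one test. □

*Proof of Theorem 2.* We first bound the number of queries. Step 1 costs at most $C_dK(1+\sigma^2\Delta^{-2}\log(1/\beta))$, and Lemma 5 covers Step 2. Step 4 runs only if $1\le|S|\le K/M^2$. By Lemma 1, it costs at most

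$$(M+1)\frac K{M^2}\,C_d\Big(1+\frac{M\sigma^2}{\Delta^2}\log\frac1\beta\Big).$$

Since $L=O(\log(2M))$ and $\log(1/\beta)\le C_d\log(M/\delta)$, the stated bound follows.

To prove correctness, we choose a set $Q$ of representatives. If $M=K$, let $Q$ contain all alternatives. Otherwise, let $Q$ be a maximal set of alternatives whose means are pairwise more than $\rho/4$ apart. In both cases, every mean is within $\rho/4$ of the mean of a representative. When $M<K$, a volume comparison within each covering set gives

$$|Q|\le M(1+4\Delta/\rho)^d\le M(33M)^d ,$$

and the same bound is trivial when $M=K$.

Draw in advance all estimates that Steps 1 and 2 could request. Each alternative has at most $1+T(L+1)\le3TL$ of them. Call an alternative *faithful* if all of its estimates are accurate. Consider the event on which:

1. Step 2 ends with $|S|\le K/M^2$;
2. all representatives and all pivots are faithful;
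3. all calls to Est and KO in Step 4 succeed.

The expected number of unfaithful alternatives is at most $3TL\beta K$. Given all the estimates and the earlier random choices, each pivot is uniform on more than $K/M^2$ alternatives. A given round therefore has an unfaithful pivot with probability at most $3TL\beta M^2$. Hence the event fails with probability at most

$$\frac\delta2+3TL\beta\big(M(33M)^d+TM^2\big)+2(M+1)\beta\le\delta .$$

Work on this event. All means lie in $U$, because either $U=\Theta$ or every alternative is faithful. At the end of Step 2, $p$ is inside every cut that has been made. For its own cut this follows from equation 5, and for the earlier cuts from Lemma 4(b).

Now let $p$ be any alternative that is inside every cut. Let $\|z-\mu_p\|\le\rho/4$, and define $Y$ as in Step 4. We claim that

$$\|y-y'\|\le\rho\text{ for some }y'\in Y\quad\Longrightarrow\quad y\rhd\mu_p\ \text{ and }\ y\text{ lies in every core}.\tag{6}$$

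Indeed, $y'\succ x'$ for some $x'\in U$ with $\|x'-\mu_p\|\le\rho/2$, so $y\rhd\mu_p$. Each cut has an anchored point $x$ within $\rho/2$ of $\mu_p$. Then $\|x-x'\|\le\rho$, so $y\rhd x$, and $y$ lies in the core of that cut.

If KO returns $q$, then $\mathrm{dist}(\mu_q,Y)\le\rho/2$. By equation 6, $\mu_q\rhd\mu_p$, and $q$ is again inside every cut. Lemma 3 allows at most $M$ such moves. The algorithm therefore stops either because $S$ is empty or because KO returns nothing.

Suppose that the alternative $p$ at which it stops is not good, say $\mu_j\succ\mu_p$. Take $z$ to be the last estimate of $p$, or $z=\mu_p$ if Step 4 was not run. Then $\mu_j\in Y$. Choose $k\in Q$ with $\|\mu_k-\mu_j\|\le\rho/4$. By equation 6, $\mu_k$ lies in every core. Since $k$ is faithful, Lemma 4(a) gives $k\in S$, so $S$ is not empty. Moreover, $s(\mu_k)\ge\rho/4$, so KO returns an alternative by Lemma 1(b). Both reasons for stopping are contradicted. □

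*Proof of Theorem 3.* Statement (ii) implies (i) by definition, and (i) implies (iii) by Theorem 1(b).

Assume (iii). Then $\mathcal E_K\ge\mathcal E_\infty$, and $M$ is at most the number of sets of diameter $\sqrt{\mathcal E_\infty}/2$ needed to cover $\Theta$. This number is finite and independent of $K$. For $\alpha\in(0,1)$, Algorithm 1 with $\delta=\alpha/2$ therefore has expected cost at most $c_0K$, where $c_0$ does not depend on $K$. Stop it, with an arbitrary output, if it would exceed $2c_0K/\alpha$ queries. Markov's inequality gives $\mathrm{PGS}_K\ge1-\alpha$. □

## C PROOFS FOR LEXICOGRAPHIC RCS

**Lemma 6 (Ladder).** *For every integer $n$ with $1\le n\le W$, the preference in equation 3 has $\mathcal E_n\le\epsilon^2/n$.*

*Proof.* The interval $J$ contains $\lceil R/\epsilon\rceil$ points that are pairwise more than $\epsilon$ apart, and arbitrarily many if $R=\infty$. From the resulting grid in $J^{d-1}$, choose $v_1,\dots,v_n$ in increasing lexicographic order. For $h>\epsilon/n$, set

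$$x_j=(-(j-1)h,\ v_j),\qquad y_j=(-(j-1)h,\ v_{j+1})\ \ (j<n),\qquad y_n=(h,\ v_1).$$

For $j<n$, the first coordinate in which $y_j$ and $x_j$ differ favors $y_j$ by more than $\epsilon$, so $y_j\succ x_j$. Also $y_n\succ x_n$, because $nh>\epsilon$. Every join $y_j-x_{j+1}$ equals $(h,0,\dots,0)$, so the energy is $nh^2$. Let $h$ decrease to $\epsilon/n$. □

We now analyze one attempt of Algorithm 2. If the attempt is abandoned, draw its remaining thresholds uniformly from $[0,a]$ for the purpose of the analysis. Each $\theta_j$ then has conditional density at most $1/a$ given the past. Consequently, $(\theta_1,\dots,\theta_{i-1})$ has joint density at most $a^{1-i}$. Maxima over empty sets are $-\infty$.

**Lemma 7 (Search).** *Given the past, a call $\mathrm{Search}(s,i,\beta)$ succeeds with probability at least $1-\beta$, in the following sense. Any returned pair has $s(\mu_q)\ge0$ and $|V-\mu_{q,i}|\le a$, and*

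$$V\ge\max\{\mu_{k,i}:s(\mu_k)\ge w\}-2a .$$

*Averaged over the whole attempt, each call uses at most $C_dK(1+2^L\sigma^2a^{-2}\log(1/\beta))$ queries.*

*Proof.* Suppose that the maximum is attained by $k^*$. Let $\ell^*\le L$ be the first level with $s(\mu_{k^*})\ge\eta_{\ell^*}$. At each level, require that KO succeeds and that the estimates of its output and of $k^*$ are accurate. These requirements fail with probability at most $3\sum_\ell\beta_\ell<\beta$.

When they hold, every recorded pair has the two stated properties. For $\ell<\ell^*$ we have $0\le s(\mu_{k^*})<\eta_\ell$, so $k^*$ is retained. At level $\ell^*$, Lemma 1(b) then yields a recorded value of at least $\mu_{k^*,i}-2a$. If the maximum is over an empty set, omit the requirements on $k^*$.

For the cost, draw the filtering estimates of this call in advance. They are independent of $\theta_1,\dots,\theta_{i-1}$. Write $s=s_i+\zeta$ with $\zeta\in\{0,w\}$. Since $2\eta_\ell<\epsilon$, an estimate $z$ can satisfy $|s(z)|\le2\eta_\ell$ only if $|z_j-\theta_j+\zeta|\le2\eta_\ell$ for some $j<i$. This has probability at most $4d\,2^{-\ell}$.

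Hence $\mathbb E|A_\ell|\le8dK2^{-\ell}$, where $A_\ell$ is empty if the call is not executed. By Lemma 1, the expected cost is at most

$$C_dK\sum_{\ell=0}^L2^{-\ell}\Big(1+\frac{4^\ell\sigma^2}{a^2}\Big(\log\frac1\beta+L-\ell+3\Big)\Big)\le C_dK\Big(1+\frac{2^L\sigma^2}{a^2}\log\frac1\beta\Big).\qquad\square$$

**Lemma 8 (One attempt).** *If all searches in an attempt succeed and the attempt returns an alternative, that alternative is good. The probability that all its searches succeed and the attempt is abandoned is at most $1/4$.*

*Proof.* Define

$$f_i(r):=\max\{\mu_{k,i}:\ \mu_{k,j}\ge\theta_j+r\text{ for all }j<i\}.$$

Successful searches give

$$V_i\ge f_i(w)-2a,\qquad f_i(0)-2a\le V_i^+\le f_i(-w)+a .\tag{7}$$

If stage $i$ is completed, then $\mu_{q_i,i}\ge V_i-a\ge\theta_i$. Thus $q_i$ meets all of the thresholds $\theta_1,\dots,\theta_i$. Moreover,

$$f_i(0)\le V_i^++2a\le V_i+6a\le\theta_i+\epsilon .$$

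Suppose that $q=q_d$ is returned, and that an alternative $k$ has $\mu_{k,j}\ge\mu_{q,j}$ for all $j<i$. Then $\mu_{k,i}\le f_i(0)\le\mu_{q,i}+\epsilon$. Hence $q$ is good.

Next, suppose that the searches succeed but the attempt is abandoned at stage $i$. The value $f_i(-w)$ is finite. This is immediate for $i=1$, and $q_{i-1}$ shows it for $i\ge2$. If $f_i(-w)\le f_i(w)+a$, then equation 7 would make $V_i$ finite and give $V_i^+\le V_i+4a$. Therefore

$$f_i(-w)>f_i(w)+a .\tag{8}$$

In particular, $i\ge2$. We bound the probability of this outcome in two ways.

First, equation 8 requires $|\mu_{k,j}-\theta_j|\le w$ for some $k$ and some $j<i$. This has probability at most $2^{1-L}dK$.

Second, suppose that $R<\infty$, and translate $J$ to $[0,R]$. Let $m^*=\max_k\mu_{k,1}$. Success of the earlier searches implies

$$\theta_1\in[m^*-4a,\ m^*],\qquad \theta_j\in[-3a,\ R]\quad(2\le j<i).$$

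Change variables to $\tau=\theta_1$ and $u_j=\theta_j-\theta_1$ for $2\le j<i$. The Jacobian is one, and each $u_j$ lies in a fixed interval of length $R+7a$.

For fixed $u$, let $\varphi(\tau)$ be the value of $f_i(0)$ at these thresholds, with $-\infty$ replaced by $-2a$. This function is nonincreasing and takes values in $[-2a,R]$. Hence

$$\int_{\mathbb R}\big(\varphi(\tau-w)-\varphi(\tau+w)\big)\,d\tau\le2w(R+2a).$$

Equation 8 makes the integrand exceed $a$, so it holds on a set of $\tau$ of length at most $2w(R+2a)/a$. By the bound on the joint density, the probability in question is at most

$$a^{1-i}(R+7a)^{i-2}\,\frac{2w(R+2a)}a\ \le\ 2^{1-L}\Big(\frac{8R}\epsilon+7\Big)^{i-1}\ \le\ 2^{1-L}16^{d-1}W .$$

By the choice of $L$, the smaller of the two bounds is at most $1/(4d)$. Summing over $i$ completes the proof. □

*Proof of Theorem 4.* For the lower bound, apply Theorem 1(a) and Lemma 6 with $n=\min\{W,\lceil K/2\rceil\}$. This choice gives $K-n+1\ge K/2$ and $n\ge\min\{K,W\}/2$.

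For the upper bound, some search in attempt $t$ fails with probability at most $2d\beta=2^{-t}\delta\le1/4$. By Lemma 8, the total error probability is at most $\sum_t2^{-t}\delta=\delta$, and each attempt is abandoned with probability at most $1/2$. Attempts use fresh responses and fresh randomness, so attempt $t$ is reached with probability at most $2^{1-t}$. Lemma 7 bounds the expected number of queries by

$$\sum_{t\ge1}2^{1-t}\,C_dK\Big(1+\frac{2^L\sigma^2}{a^2}\Big(t+\log\frac1\delta\Big)\Big).$$

Since $2^L\le C_d\min\{K,W\}$ and $a=\epsilon/8$, the upper bound follows.

If $R<\infty$, this cost is linear in $K$, and truncation as in the proof of Theorem 3 gives consistency. If $R=\infty$, Lemma 6 gives $\mathcal E_\infty=0$. Theorem 1(b) then shows that $\mathrm{PGS}_K\to0$ under every linear budget. □
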